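# A short proof that the FIFO anomaly is unbounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** The page replacement algorithm FIFO may cause more page faults in a larger memory than in a smaller one. Fornai and Iványi showed that the ratio of the two fault counts can be arbitrarily large. We give a short proof of their theorem with an explicit reference string, for memories differing by one frame. The string interleaves two lists of pages once and then reads the two lists in turn.

## 1 Introduction

A memory of $m$ frames starts empty and processes a finite string of references to pages. A reference to a page in the memory is a *hit* and changes nothing. Any other reference is a *fault*. FIFO keeps the pages of the memory in a queue, which we write with the oldest page first. At a fault it evicts the first page if the memory is full, and appends the referenced page. Thus

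$$\text{a memory of } m \text{ frames holds exactly the pages loaded by its last } m \text{ faults} \tag{1}$$

(or by all its faults, if there have been fewer).

Let $f(R,m)$ be the number of faults on a nonempty reference string $R$. For $m<M$ we speak of the *small* and the *large* memory, and call $f(R,M)/f(R,m)$ the **anomaly ratio**. Juxtaposition of strings denotes concatenation, and $V^k$ consists of $k$ copies of $V$.

Section 4 proves that the anomaly ratio is unbounded, using only these definitions. Section 5 contains two quantitative supplements, which that proof does not need.

## 2 Classical example and earlier results

The string $(1,2,3,4,1,2,5,1,2,3,4,5)$ of Belady, Nelson and Shedler [1] causes 9 faults with three frames and 10 with four. These authors obtained ratios approaching 2 and conjectured that 2 is never exceeded. Fornai and Iványi refuted the conjecture and deduced unboundedness from the following result.

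**Theorem 1** [2] *Let $n\ge5$ be odd, $m=n-2$ and $M=n-1$. There are strings on $n$ pages with anomaly ratio arbitrarily close to $(n-1)/2$.*

Their proof is the only earlier one known to us. It uses residue systems to find a queue that the small memory reproduces cheaply under cyclic references. An algorithm with nested loops then generates a prefix leading to this queue. That algorithm is explained on an example, and its correctness proof is omitted as long.

For fixed memory sizes the ratio is bounded. This follows from Sleator and Tarjan's comparison of FIFO with the optimal offline algorithm (for initially empty memories see also [3, proof of Theorem 2]).

**Theorem 2** [5] *If $1\le m<M$, then every anomaly ratio is at most $M/(M-m+1)$.*

In related work, Reineke and Salinger [4] use two almost identical strings, built recursively, to bring two FIFO memories of *equal* size into opposite orders. The fault counts can then differ by a large factor.

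We keep from [2] the plan of a prefix followed by cyclic references to $M+1$ pages. As in the classical example, our prefix contains references that hit in the large memory but fault in the small one. The simplification is that the small memory need not return to any particular state. It suffices that its queue alternates between the two halves of the cycle, and one interleaving achieves this. The resulting prefix is so short that the ratio becomes large before this queue is used up.

## 3 An example

Let $m=16$, $M=17$ and

$$A=(1,\dots,9),\quad B=(11,\dots,19),\quad F=(21,\dots,28),\quad S=(1,11,2,12,\dots,9,19).$$

On $AFS$ the large memory has 26 faults and reaches the queue $FB$. The small memory has 35 faults and reaches the queue $(2,12,3,13,\dots,9,19)$.

Continue with $ABAB$. All 36 references fault in the large memory, but only 11 do in the small one:

| list read | faulting pages | evicted pages |
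|---|---|---|
| $A$ | 1, 2 | 2, 12 |
| $B$ | 11, 12, 13 | 3, 13, 4 |
| $A$ | 3, 4, 5 | 14, 5, 15 |
| $B$ | 14, 15, 16 | 6, 16, 7 |

Only two of the 18 pages are absent from the small memory. In each row the faults stop once both belong to the other list. The anomaly ratio is $62/46$, and longer lists allow more repetitions.

## 4 The ratio is unbounded

For a positive integer $k$ put

$$h=4k+1,\qquad M=2h-1,\qquad m=2h-2=8k.$$

Divide $3h-1$ distinct pages into lists $A=(a_1,\dots,a_h)$, $B=(b_1,\dots,b_h)$ and a filler list $F$ of length $h-1$. Let

$$S=(a_1,b_1,a_2,b_2,\dots,a_h,b_h),\qquad R=AFS\,(AB)^k.$$

We call the $2k$ copies of $A$ and $B$ in $(AB)^k$ the *blocks*.

**Lemma 3** *With $M$ frames, every reference in every block is a fault.*

**Proof.** The string $AF$ fills the memory exactly. During $S$, each $a_i$ is a hit and is then evicted by $b_i$, so the queue becomes $FB$. The next $h-1$ references fault and evict $F$, leaving the queue $(b_1,\dots,b_h,a_1,\dots,a_{h-1})$. Now the page to be referenced is absent, and the queue lists the $M$ pages that follow it in the cycle $ABAB\dots$ Each further reference faults and preserves this property. □

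**Lemma 4** *With $m$ frames, each block causes at most four faults.*

**Proof.** All $M$ references of $AF$ fault. By induction, so do all references of $S$. Indeed, $b_i$ is new, and $a_i$ is absent by (1), since $(M-i)+2(i-1)\ge m$ faults have occurred since it was loaded. Hence after $S$ the queue consists of the last $m$ entries of $S$. This has two consequences.

a) The next $m=8k$ faults evict pages of $A$ and of $B$ alternately.

b) From now on, exactly two of the $2h$ pages of $A$ and $B$ are absent.

Consider a block, and assume that each earlier block caused at most four faults. If this block reaches a fourth fault, then a) applies to its first four faults, so they evict two pages of the other list. These two pages are not referenced in this block, and by b) they are the only absent pages of $A$ and $B$. So the rest of the block consists of hits. □

**Main Theorem** [2] *For every $L$ there are memory sizes $m<M$ and a reference string $R$ such that $f(R,M)/f(R,m)>L$. One can take $M=m+1$.*

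**Proof.** Use the construction above with $k\ge 3L$. The prefix $AFS$ has length $4h-1$, so Lemmas 3 and 4 give

$$f(R,M)\ge 2hk,\qquad f(R,m)\le(4h-1)+8k<6h.$$

The ratio exceeds $k/3\ge L$. □

## 5 Size of the anomaly

The same construction shows that Theorem 2 has the right order of magnitude for all memory sizes. Let $\rho(m,M)$ be the supremum of the anomaly ratios over all strings, with no restriction on the number of pages.

**Theorem 5** *If $1\le m<M$ and $d=M-m+1$, then $\dfrac{M}{13d}<\rho(m,M)\le\dfrac Md$.*

**Proof.** The upper bound is Theorem 2. For the lower bound take disjoint lists and a number $k$ with

$$|A|=\lceil (M+1)/2\rceil,\quad |B|=\lfloor (M+1)/2\rfloor,\quad |F|=M-|A|,\quad k=\lfloor m/(4d)\rfloor .$$

Let $S=(a_1,b_1,a_2,\dots)$ interleave all of $A$ and $B$, and let $R=AFS(AB)^k$.

In the large memory, each $a_i$ in $S$ is again a hit, and $b_i$ evicts $a_i$. After $S$ the queue consists of $|A|-1$ pages followed by $B$, and $a_1,\dots,a_{|A|-1}$ are absent. The next $|A|-1$ references evict the pages in front of $B$, and the proof of Lemma 3 continues unchanged. Counting also the faults of the prefix, we get $f(R,M)\ge(k+1)(M+1)$.

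In the small memory, the proof of Lemma 4 applies with $d$ absent pages in place of two. Any $2d$ consecutive alternating evictions remove $d$ pages of each list, and $2k\cdot2d\le m$. So each block causes at most $2d$ faults, and $f(R,m)\le(2M+1)+m<3(M+1)$.

Therefore $\rho>(k+1)/3>m/(12d)$. A string of one reference shows that $\rho\ge1$. Hence $M/d<m/d+1<13\rho$. □

The strings of Section 4 use more pages and give a smaller constant than Theorem 1. For completeness we also prove that finer statement. The target queue below is that of [2], up to renaming, but we reach it by an explicit prefix.

**Proof of Theorem 1.** Write $n=2r+1$ and regard the pages $1,\dots,n$ as residues modulo $n$. Since $2r\equiv-1$, the list $W=(0,r,2r,\dots,(n-1)r)$ is a permutation of the pages. For $0\le j\le n$ let $P_j$ consist of $j+1,\dots,n$, followed by the pages $1,\dots,j$ in the order in which they occur in $W$. Thus $P_0=(1,\dots,n)$ and $P_n=W$. Let $R$ be $U=P_0P_1\cdots P_n$ followed by the $kr$ cyclic references $0,1,\dots,kr-1$.

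The list $P_j$ arises from $P_{j-1}$ by removing the first page and reinserting it, so no page moves more than one place to the left. Hence at least $n-2=m$ references separate any two occurrences of a page in $U$. By (1) and induction, every reference of $U$ faults in the small memory. Its queue is then $(2r,3r,\dots,(n-1)r)$, with $0$ and $r$ absent. The reference $0$ evicts $2r=n-1$, and $1,\dots,r-1$ are hits. This restores the same situation with $r$ added to every page. Thus $f(R,m)=|U|+k$.

In the large memory, after $P_0$ the queue always has the form $(x+1,\dots,x+n-1)$, where $x$ is the absent page, because a fault replaces $x$ by $x+1$ in this description. So one of the first $n$ cyclic references faults, and so do all later ones. Thus $kr-n\le f(R,M)\le |U|+kr$, and the ratio tends to $r$ as $k\to\infty$. □

## 6 Summary

After one interleaving of two lists, reading a list costs its full length in the large memory, but at most four faults in a memory with one frame fewer. This lasts for a number of readings proportional to the memory size, which makes the anomaly ratio unbounded. If the number of pages is unrestricted, the same construction comes within a factor 13 of the Sleator–Tarjan bound for all $m<M$.
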